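\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{A Short Proof of Sharp Large Deviations for Threshold Models
with an Unbounded Common Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Deng, Vidyashankar and Collamore,
a sharp estimate for the probability of a large loss in a triangular array
threshold model with light-tailed nonlattice losses and a common factor that is
unbounded below. We work with the conditional survival probability of an
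obligor in place of the factor, and this removes the saddle-point analysis.
Under a regular variation condition on the law of that probability, the
prefactor is a Gamma integral. The condition holds for generalized normal
factors of a common shape, and for regularly varying factors under a uniformity
hypothesis that we show cannot be omitted. The resulting formulas correct the
explicit constants that accompany the original theorem.
\end{abstract}

\section{Introduction}

In a threshold model of credit risk, a firm defaults when its asset value drops
to a prescribed level, and defaults are dependent because asset values share
common factors \citep{Vasicek}. A large loss can then have two causes: an
extreme value of the factors, and unusually large losses on the individual
loans. When the loss per obligor exceeds the mean loss given default, the first
cause is not enough by itself. We are concerned with the way the two combine.

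We work in the framework of \citet{DVC}, cited below as DVC. The total loss of
$n$ obligors is
\[
L_n=\sum_{i=1}^n U_i^{(n)}\,\mathbf 1\{\Z_n+b^{(n)}\ep_i^{(n)}\le v\},
\]
where the aggregate factor $\Z_n$ converges to $\Z$, and the individual losses
converge in law to a light-tailed nonlattice variable $U$ with mean $\mu_U$ and
Cram\'er rate function $\Lambda_U^*$. Large deviations in related models were
studied by \citet{DDD}, \citet{GKS} and \citet{BJZ}, and loss levels increasing
to $\mu_U$ by \citet{CSV}. For fixed $x>\mu_U$ and $\Z$ unbounded below, the
main theorem of DVC (their Theorem~2.1) states that
\begin{equation}\label{eq:DVC}
\lim_{n\to\infty} n^{1/2}e^{n\Lambda_U^*(x)}e^{n\phi_n(-\tilde M_n)}
H_n(-\tilde M_n)\,\PP(L_n\ge nx)=\psi_\infty
\end{equation}
for suitable $\tilde M_n$, $\phi_n$ and $H_n$, where
$e^{n\phi_n(-\tilde M_n)}$ converges and $H_n(-\tilde M_n)\to\infty$. Their
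Proposition~2.1 evaluates the normalization for two families of distributions.
The proof passes through a conditional central limit theorem, a uniform
Berry--Esseen bound, three propositions on the conditional rate function, and
six lemmas that locate and control a moving saddle point, three for each
family.

Our starting point is that the factor affects $L_n$ only through the
conditional probability $Q_n$ that an obligor survives. In this variable the
relevant region shrinks to the fixed point $0$, and two facts suffice. First,
as $Q_n\to0$ the tilted summands converge to a single nonlattice law, so one
local limit lemma, with no error rate, gives the Bahadur--Rao factor. Second,
the conditional rate exceeds $\Lambda_U^*(x)$ by $C_xQ_n+o(Q_n)$ for a constant
$C_x$, so what remains is essentially a Laplace transform of $Q_n$. If the law
of $Q_n$ varies regularly at $0$ with index $\rho$, in the sense of
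condition~(T) below, dominated convergence gives
\begin{equation}\label{eq:intro}
\PP(L_n\ge nx)\sim\frac{\psi_\infty}{\sqrt{2\pi n}}\,e^{-n\Lambda_U^*(x)}\,
\frac{\Gamma(1+\rho)}{C_x^{\rho}}\;\PP(Q_n\le 1/n).
\end{equation}

We prove \eqref{eq:DVC} without assuming a density or a parametric form for
$\Z_n$, and then compute the prefactor for both families. The explicit formulas
in Proposition~2.1 of DVC cannot be kept as printed. The saddle-point
approximation replaces $\Gamma(1+\rho)$ by its Stirling approximation, and the
regularly varying case needs further corrections, including a uniformity
hypothesis. Remark~\ref{rem:corr} lists the changes.

The tools are classical. Conditioning on the factor and tilting as in
\citet{BR} are steps we share with DVC, who also identified $C_x$. Sharp
estimates for general sequences are due to \citet{CS}. Our local limit lemma is
a triangular array form of the theorem of \citet{Shepp}, proved by the device
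of \citet[Chapter~10]{Breiman}. The Gamma integral comes from the Abelian half
of Karamata's theorem \citep[Section~1.7]{BGT}. \citet{LKSS} studied the
polynomial tails of the limiting loss distribution, which for unit losses is
the law of the conditional default probability, and \citet{PSZ} used the same
change of variable to bound equicorrelated Gaussian orthant probabilities.

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} proves
three lemmas, and Section~\ref{sec:proofs} deduces the results from them.
Section~\ref{sec:concl} comments on their scope. Appendix~\ref{app:ex}, which
the proofs do not use, shows by example that the corrections are needed.

\section{Main Results}\label{sec:main}

\subsection{Model description and assumptions}

For a random variable $W$ we write $F_W$ for the distribution function,
$\lambda_W(\theta)=\E[e^{\theta W}]$, $\Lambda_W=\log\lambda_W$ and
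$\Lambda_W^*(x)=\sup_\theta\{\theta x-\Lambda_W(\theta)\}$. We call $W$
nonlattice if $|\E[e^{itW}]|<1$ for all real $t\ne0$.

Let $\Z_n=\sum_{j\le k_n}a_j^{(n)}Z_j^{(n)}$, $b^{(n)}\in(0,1)$ and
$v\in\mathbb R$. For each $n$, the $\ep_i^{(n)}$ are i.i.d.\ copies of a fixed
variable $\ep$, and the losses $U_i^{(n)}$ are i.i.d.\ copies of
$U^{(n)}\ge0$. These two sequences and $\Z_n$ are mutually independent. We
assume:
\begin{itemize}
\item[(A1)] $\sum_j(a_j^{(n)})^2+(b^{(n)})^2=1$.
\item[(A2)] $b^{(n)}\to b\in(0,1)$.
\item[(A3)] $U^{(n)}\to U$ in law and $\Z_n\to\Z$ in probability.
\item[(A4)] $\operatorname{ess\,inf}\Z=-\infty$, and $g:=1-F_\ep$ is positive
and continuous for large arguments.
\end{itemize}
Fix $x>\mu_U=\E[U]$, and $\theta_\star>0$ in the interior of the set where
$\lambda_U$ is finite. The regularity conditions are:
\begin{itemize}
\item[(L1)] $n|b^{(n)}-b|\to0$ and
$n\sup_{[0,\theta_\star]}\big(|\lambda_{U^{(n)}}-\lambda_U|
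+|\lambda_{U^{(n)}}'-\lambda_U'|\big)\to0$.
\item[(L2)] $U$ is nonlattice, and $\Lambda_U'(\theta_x)=x$ for some
$\theta_x\in(0,\theta_\star)$.
\end{itemize}
Conditions (A1)--(A3) and (L1) are those of DVC, with the rates that their
proof uses, and (L2) is a part of their (L2). Condition (A4) records the
setting of their theorem, which concerns $\Z$ unbounded below and $\ep$ in one
of the two families of Proposition~\ref{prop:main}. Put
\[
\psi_\infty=\frac1{\theta_x\sqrt{\Lambda_U''(\theta_x)}},\qquad
C_x=1-\frac1{\lambda_U(\theta_x)}\in(0,1).
\]

Given $\Z_n=z$, obligors survive independently with probability
$q_n(z)=g((v-z)/b^{(n)})$. Set $Q_n=q_n(\Z_n)$. For $q\in[0,1]$ let
$m(\theta,q)=q+(1-q)\lambda_U(\theta)$, and define the excess rate
\begin{equation}\label{eq:phi}
\phi(q)=\max_{0\le\theta\le\theta_\star}\{\theta x-\log m(\theta,q)\}
-\Lambda_U^*(x).
\end{equation}
The functions in \eqref{eq:DVC} will be
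\[
\phi_n(z)=\phi(q_n(z)),\qquad
H_n(z)=\frac{\sqrt{2\pi}\,e^{-n\phi_n(z)}}{J_n},\qquad\text{where }
J_n=\E\big[e^{-n\phi(Q_n)}\big].
\]
Finally, let $V(t)=\min\{y:g(y)\le1/t\}$ for $t>1$. By (A4),
$V(t)\nearrow\infty$, and $g(V(t))=1/t$ for large $t$. The law of $Q_n$ is
described by
\begin{equation}\label{eq:Gn}
G_n(t):=\PP(Q_n\le1/t)=F_{\Z_n}\big(v-b^{(n)}V(t)\big).
\end{equation}

\subsection{Sharp large deviations}

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A4)} and {\rm(L1)--(L2)}.
\begin{itemize}
\item[\rm(i)] We have $J_n\to0$, $n^{-1}\log J_n\to0$, and
\[
\PP(L_n\ge nx)\sim\frac{\psi_\infty}{\sqrt{2\pi n}}\,
e^{-n\Lambda_U^*(x)}J_n .
\]
\item[\rm(ii)] Fix any $r>0$. For large $n$ put $M_n=bV(nC_x/r)$ and
$\tilde M_n=b^{(n)}V(nC_x/r)-v$. Then $M_n\nearrow\infty$,
$\tilde M_n\sim M_n$, $e^{n\phi_n(-\tilde M_n)}\to e^r$,
$H_n(-\tilde M_n)\to\infty$, and \eqref{eq:DVC} holds.
\item[\rm(iii)] Suppose also that there is a function $G$, regularly varying at
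infinity with index $-\rho\le0$, such that
\begin{equation}
G_n(t_n)\sim G(t_n)\quad\text{whenever }\log t_n\sim\log n. \tag{T}
\end{equation}
Then $J_n\sim\Gamma(1+\rho)C_x^{-\rho}G(n)$, so that \eqref{eq:intro} holds.
\end{itemize}
\end{thm}

Part (ii) is Theorem~2.1 of DVC. We now make its normalization explicit. Write
$W\sim GN(\beta_W,\xi_W,\gamma)$ if $W$ has density
$\beta_We^{-\xi_W|y|^\gamma}$. Write $W\sim RV_{\alpha_W}$ if $W$ is symmetric
and $\PP(|W|>y)=L_W(y)y^{-\alpha_W}$ for $y>0$, where $\alpha_W>0$ and $L_W$ is
continuous and slowly varying.

\begin{prop}\label{prop:main}
Assume {\rm(A1)--(A3)} and {\rm(L1)--(L2)}. In both cases below, {\rm(A4)} and
{\rm(T)} hold. Hence \eqref{eq:DVC} holds with
\begin{equation}\label{eq:norm}
\frac1{e^{n\phi_n(-\tilde M_n)}H_n(-\tilde M_n)}\sim
\frac{\Gamma(1+\rho)}{\sqrt{2\pi}\,C_x^\rho}\,G(n).
\end{equation}
\begin{enumerate}
\item Let $\ep$, $\Z_n$ and $\Z$ be of type $GN$ with the same
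$\gamma\in(0,2]$. Suppose $\beta_{\Z_n}\to\beta_\Z$ and
$(\log n)|\xi_{\Z_n}-\xi_\Z|\to0$. Then $\rho=b^\gamma\xi_\Z/\xi_\ep$ and
\[
G(t)=\eta_\gamma\,\frac{\beta_\Z b^{1-\gamma}}{\gamma\xi_\Z}
\Big(\frac{\gamma\xi_\ep}{\beta_\ep}\Big)^{\rho}\,
t^{-\rho}\,\ell(t)^{(1-\gamma)(1-\rho)}
\exp\big\{\gamma v\xi_\Z(b\,\ell(t))^{\gamma-1}\big\},
\]
where $\ell(t)=(\xi_\ep^{-1}\log t)^{1/\gamma}$, $\eta_2=e^{-v^2\xi_\Z}$, and
$\eta_\gamma=1$ for $\gamma<2$. Here $\tilde M_n\sim b\,\ell(n)$.
\item Let $\ep$, $\Z_n$ and $\Z$ be of type $RV$. Suppose
$(\log n)|\alpha_{\Z_n}-\alpha_\Z|\to0$ and
\begin{equation}\label{eq:window}
L_{\Z_n}(w_n)\sim L_\Z(w_n)\quad\text{whenever }w_n=n^{1/\alpha_\ep+o(1)}.
\end{equation}
Then $\rho=\alpha_\Z/\alpha_\ep$ and
\[
G(t)=2^{\rho-1}b^{-\alpha_\Z}\,t^{-\rho}\,L_\ep(V(t))^{-\rho}L_\Z(V(t)).
\]
Here $\tilde M_n=n^{1/\alpha_\ep+o(1)}$.
\end{enumerate}
\end{prop}

In both cases, the choice $r=\rho$ in Theorem~\ref{thm:main}(ii) gives the
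limit of $e^{n\phi_n(-\tilde M_n)}$ that DVC find at their saddle point.

\begin{rem}[Corrections to the explicit formulas]\label{rem:corr}
The statement of Theorem~2.1 in DVC does not specify $H_n$. Their proof takes
for $H_n$ a Laplace approximation to the quantity used here, and that
approximation is not asymptotically exact.

In case 1, the dependence on $n$ in \eqref{eq:norm} agrees with their
Proposition~2.1. Their constant is ours with $\Gamma(1+\rho)$ replaced by
$\sqrt{2\pi\rho}\,(\rho/e)^\rho$. An exactly solvable example in
Appendix~\ref{app:exact} confirms the Gamma factor.

In case 2 the same replacement occurs, and there are three further points.
Their constant contains $(C_xb^{\alpha_\ep}/\rho)^{\rho}$, where the exponent
should be $-\rho$, and it omits the factor $2^{\rho-1}$ due to the two-sided
definition of $L_W$. They evaluate the slowly varying functions at
$n^{1/\alpha_\ep}$ rather than $V(n)$, which is valid for powers of the
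logarithm but not in general. Lastly, they assume \eqref{eq:window} only for
$w_n=n^{1/\alpha_\ep}$, although the proof of their Lemma~4.4 uses it at other
points. The one-point condition does not even determine the power of $n$.
Appendix~\ref{app:rv} justifies the last two claims.
\end{rem}

\section{Preliminary results}\label{sec:prelim}

Besides the standard convergence theorems of probability, we use three facts
from \citet[Sections~1.3 and~1.5]{BGT}. If $f$ is regularly varying with index
$a$, then $\log f(t)/\log t\to a$, and $f(s_n)\sim f(t_n)$ whenever
$s_n\sim t_n\to\infty$. If $a=-\rho\le0$, then $f(t/s)\le2s^{\rho+1}f(t)$
whenever $s\ge1$ and $t/s$ exceeds a fixed constant (Potter's bound). If $g$ is
regularly varying with index $-\alpha<0$, then $V$ is regularly varying with
index $1/\alpha$.

\begin{lem}[Local limit]\label{lem:llt}
Let $S_n$ be a sum of $n$ independent copies of $W_n$. Suppose that $W_n$
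converges in law to a nonlattice $W$, that $\sup_n\E|W_n|^3<\infty$, and that
$\sqrt n\,\E[W_n]\to0$. Then, with $\sigma^2=\E[W^2]$,
\[
\sqrt{2\pi n}\;\E\big[e^{-S_n}\mathbf 1\{S_n\ge0\}\big]\to1/\sigma .
\]
\end{lem}

\begin{proof}
Let $\chi_n$ be the characteristic function of $W_n$. The moment bound gives
$\E[W_n^2]\to\sigma^2>0$, so
$\chi_n(s/\sqrt n)^n\to e^{-\sigma^2s^2/2}$ by Taylor's formula. For each
$K<\infty$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:cf}
|\chi_n(t)|\le e^{-ct^2},\qquad |t|\le K .
\end{equation}
Indeed, Taylor's formula for $W_n-\E[W_n]$ gives
$|\chi_n(t)|\le1-\sigma^2t^2/4$ on a fixed interval $|t|\le\delta$. On
$\delta\le|t|\le K$, the functions $|\chi_n|$ converge uniformly to a
continuous function that is less than $1$.

Let $k(t)=\frac14(2-|t|)_+(1+e^{i\pi t/2})$ and
\[
h(y)=\int k(t)e^{ity}\,dt=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y+\pi/2)^2}
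\ \ge\ \frac1{(|y|+2)^2}.
\]
For each real $u$,
\begin{align*}
\sqrt{2\pi n}\;\E\big[h(S_n)e^{iuS_n}\big]
&=\sqrt{2\pi}\int k(s/\sqrt n-u)\,\chi_n(s/\sqrt n)^n\,ds\\
&\to\frac{2\pi k(-u)}{\sigma}=\frac1\sigma\int h(y)e^{iuy}\,dy .
\end{align*}
The limit is dominated convergence, using \eqref{eq:cf} with $K=|u|+2$, and the
last equality is Fourier inversion. By L\'evy's continuity theorem, the finite
measures $\sqrt{2\pi n}\,h(y)\PP(S_n\in dy)$ converge weakly to
$\sigma^{-1}h(y)\,dy$. Now integrate $e^{-y}\mathbf 1\{y\ge0\}/h(y)$, which is
bounded, and continuous except at $0$.
\end{proof}

\begin{lem}[The excess rate]\label{lem:rate}
Assume {\rm(L2)}, and let $\theta(q)$ be the maximizer in \eqref{eq:phi}. For
small $q\ge0$ it solves $\partial_\theta\log m(\theta,q)=x$, and
$\theta(q)\to\theta(0)=\theta_x$ as $q\to0$. Moreover $\phi(0)=0$,
$\phi(q)\ge C_xq$ on $[0,1]$, and $\phi(q)\sim C_xq$ as $q\downarrow0$.
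\end{lem}

\begin{proof}
The equation $\partial_\theta\log m=x$ reads
$\lambda_U(\theta)(\Lambda_U'(\theta)-x)=xq/(1-q)$. Its left side vanishes at
$\theta_x$ and is continuous and strictly increasing on
$[\theta_x,\theta_\star]$. So for small $q$ there is a root, which tends to
$\theta_x$. It is the maximizer because $\log m(\cdot,q)$ is strictly convex.

Next write $m(\theta,q)=\lambda_U(\theta)(1-C(\theta)q)$, where
$C(\theta)=1-1/\lambda_U(\theta)$. We have
$\theta x-\Lambda_U(\theta)\le\Lambda_U^*(x)$, with equality at $\theta_x$.
Evaluating \eqref{eq:phi} at $\theta_x$ and at $\theta(q)$ therefore gives
\[
C_xq\le-\log(1-C_xq)\le\phi(q)\le-\log\big(1-C(\theta(q))\,q\big).
\]
Since $C(\theta(q))\to C_x$, the remaining claims follow.
\end{proof}

\begin{lem}[The Gamma integral]\label{lem:abel}
Under {\rm(T)}, $\E[e^{-cnQ_n}]\sim\Gamma(1+\rho)c^{-\rho}G(n)$ for every
$c>0$.
\end{lem}

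\begin{proof}
By Fubini's theorem, $\E[e^{-cnQ_n}]=\int_0^\infty ce^{-cs}\PP(nQ_n\le s)\,ds$.
The range $s>\log^2n$ contributes at most $e^{-c\log^2n}=o(G(n))$. Hence
\[
\frac{\E[e^{-cnQ_n}]}{G(n)}
=\int_0^{\log^2n}ce^{-cs}\,\frac{G_n(n/s)}{G(n)}\,ds+o(1).
\]
By (T), the ratio in the integrand tends to $s^\rho$ for each $s>0$. Since (T)
holds along every sequence, $G_n/G\to1$ uniformly on $[n/\log^2n,\,n]$. For
large $n$ the ratio is thus at most $4s^{\rho+1}$ on $[1,\log^2n]$, by Potter's
bound, and at most $4$ on $(0,1]$, by monotonicity of $G_n$. By dominated
convergence the integral tends to
$\int_0^\infty ce^{-cs}s^\rho\,ds=\Gamma(1+\rho)c^{-\rho}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Step 1: the size of $J_n$.} For every sufficiently large fixed $t$,
Lemma~\ref{lem:rate} gives
\[
e^{-2nC_x/t}G_n(t)\le J_n\le G_n(t)+e^{-nC_x/t}.
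\]
By \eqref{eq:Gn} and (A2)--(A3), every limit point of $G_n(t)$ lies between
$\PP(\Z<v-bV(t))$ and $\PP(\Z\le v-bV(t))$. The first is positive by (A4), and
the second tends to $0$ as $t\to\infty$. Letting $n\to\infty$ and then
$t\to\infty$, we obtain $J_n\to0$ and $n^{-1}\log J_n\to0$.

\smallskip
\emph{Step 2: tilting.} Given $n$ and $q$, let $T_1,\dots,T_n$ be i.i.d., equal
to $0$ with probability $q$ and otherwise distributed as $U^{(n)}$. Their
moment generating function is $m_n(\theta,q)=q+(1-q)\lambda_{U^{(n)}}(\theta)$.
Since $m_n,m\ge1$, (L1) implies that, uniformly on
$[0,\theta_\star]\times[0,1]$,
\begin{equation}\label{eq:mn}
(m_n/m)^n\to1,\qquad
\partial_\theta\log m_n=\partial_\theta\log m+o(1/n).
\end{equation}
Put $\psi_n(q)=\sqrt{2\pi n}\,e^{n\Lambda_U^*(x)+n\phi(q)}
\PP(T_1+\dots+T_n\ge nx)$. Conditioning on $\Z_n$ gives
\begin{equation}\label{eq:mix}
\sqrt{2\pi n}\,e^{n\Lambda_U^*(x)}\PP(L_n\ge nx)
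=\E\big[\psi_n(Q_n)e^{-n\phi(Q_n)}\big].
\end{equation}
Let $\theta=\theta(q)$. It is positive, because the maximum in \eqref{eq:phi}
is at least $\Lambda_U^*(x)>0$. Let $\tilde\E$ denote expectation when the law
of each $T_i$ is weighted by $e^{\theta T_i}/m_n(\theta,q)$. With
$S_n=\sum_i\theta(T_i-x)$,
\begin{equation}\label{eq:tilt}
\psi_n(q)=\Big(\frac{m_n(\theta,q)}{m(\theta,q)}\Big)^{n}
\sqrt{2\pi n}\;\tilde\E\big[e^{-S_n}\mathbf 1\{S_n\ge0\}\big].
\end{equation}
In particular $\sup_q\psi_n(q)=O(\sqrt n)$.

Now let $q$ depend on $n$ and tend to $0$, so that $\theta\to\theta_x$. For $s$
in a neighborhood of $0$,
\[
\tilde\E[e^{sT_1}]=\frac{m_n(\theta+s,q)}{m_n(\theta,q)}
\to\frac{\lambda_U(\theta_x+s)}{\lambda_U(\theta_x)}.
\]
Hence the tilted law of $T_1$ converges, with all its moments, to the
$\theta_x$-tilt of the law of $U$. The limit has mean $x$ and variance
$\Lambda_U''(\theta_x)$, and is nonlattice because it is equivalent to the law
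of $U$. Also $\tilde\E[T_1]=x+o(1/n)$, by \eqref{eq:mn} and
Lemma~\ref{lem:rate}. So Lemma~\ref{lem:llt} applies to $W_n=\theta(T_1-x)$,
with $1/\sigma=\psi_\infty$, and \eqref{eq:tilt} gives
$\psi_n(q)\to\psi_\infty$. As the sequence of values of $q$ was arbitrary,
\begin{equation}\label{eq:unif}
\sup_{0\le q\le\delta_n}|\psi_n(q)-\psi_\infty|\to0
\quad\text{whenever }0<\delta_n\to0.
\end{equation}

\smallskip
\emph{Step 3: part (i).} Take $\delta_n=(nC_x)^{-1}\log(n/J_n)$, which tends to
$0$ by Step~1. For $q>\delta_n$ we have $e^{-n\phi(q)}\le e^{-nC_xq}\le J_n/n$.
Therefore
\[
\E\big[|\psi_n(Q_n)-\psi_\infty|\,e^{-n\phi(Q_n)}\big]
\le J_n\sup_{q\le\delta_n}|\psi_n(q)-\psi_\infty|+O(\sqrt n)\,\frac{J_n}{n}.
\]
This is $o(J_n)$ by \eqref{eq:unif}, and (i) follows from \eqref{eq:mix}.

\smallskip
\emph{Step 4: part (ii).} Since $V\nearrow\infty$, we have $M_n\nearrow\infty$
and $\tilde M_n\sim M_n$. For large $n$,
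$q_n(-\tilde M_n)=g(V(nC_x/r))=r/(nC_x)$, so $n\phi_n(-\tilde M_n)\to r$ by
Lemma~\ref{lem:rate}. Because $e^{n\phi_n}H_n=\sqrt{2\pi}/J_n$, part (i) yields
both $H_n(-\tilde M_n)\to\infty$ and \eqref{eq:DVC}.

\smallskip
\emph{Step 5: part (iii).} Given $c>C_x$, choose $\delta>0$ with
$\phi(q)\le cq$ on $[0,\delta]$. Then
\[
\E[e^{-cnQ_n}]-e^{-cn\delta}\le J_n\le\E[e^{-C_xnQ_n}].
\]
Divide by $G(n)$, apply Lemma~\ref{lem:abel}, and let $c\downarrow C_x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\begin{proof}
Condition (A4) is immediate, so it remains to check (T). Let
$\log t_n\sim\log n$, and write $y=V(t_n)$ and $w=b^{(n)}y-v\sim by$. For large
$n$ we have $g(y)=1/t_n$ and $G_n(t_n)=F_{\Z_n}(-w)$.

\smallskip
\textbf{Generalized normal case.} The substitution $s=\xi(u^\gamma-a^\gamma)$
gives
\begin{equation}\label{eq:mills}
\int_a^\infty\beta e^{-\xi u^\gamma}du
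=\frac{\beta}{\gamma\xi}\,a^{1-\gamma}e^{-\xi a^\gamma}
\int_0^\infty\Big(1+\frac s{\xi a^\gamma}\Big)^{1/\gamma-1}e^{-s}\,ds,
\end{equation}
and the last integral tends to $1$ as $\xi a^\gamma\to\infty$. Apply this to
$g(y)=1/t_n$, and write $\ell=\ell(t_n)$. Taking logarithms shows that
$y^\gamma=\ell^\gamma+O(\log\ell)$. Consequently
\[
y\sim\ell,\qquad y^{\gamma-1}=\ell^{\gamma-1}+O(\ell^{-1}\log\ell),\qquad
e^{-\xi_\ep y^\gamma}\sim\frac{\gamma\xi_\ep\,\ell^{\gamma-1}}{\beta_\ep\,t_n}.
\]
Since $y^\gamma=O(\log n)$, the assumed rates for $\xi_{\Z_n}$ and $b^{(n)}$
give $\xi_{\Z_n}w^\gamma=\xi_\Z(by-v)^\gamma+o(1)$. In the binomial expansion
of $(by-v)^\gamma$, the remainder after two terms is $v^2$ if $\gamma=2$, and
$O(y^{\gamma-2})=o(1)$ otherwise. Thus
\[
\xi_{\Z_n}w^\gamma=\rho\,\xi_\ep y^\gamma-\gamma v\xi_\Z(b\ell)^{\gamma-1}
-\log\eta_\gamma+o(1).
\]
A second use of \eqref{eq:mills} now yields
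\[
G_n(t_n)\sim\frac{\beta_\Z(b\ell)^{1-\gamma}}{\gamma\xi_\Z}
\Big(\frac{\gamma\xi_\ep\,\ell^{\gamma-1}}{\beta_\ep\,t_n}\Big)^{\rho}
e^{\gamma v\xi_\Z(b\ell)^{\gamma-1}}\eta_\gamma=G(t_n).
\]
The function $G$ is regularly varying with index $-\rho$, because
$\ell(t)^{\gamma-1}$ is a multiple of $(\log t)^{1-1/\gamma}$ and
$1-1/\gamma<1$.

\smallskip
\textbf{Regularly varying case.} Here $V$ is regularly varying with index
$1/\alpha_\ep$. So $w=n^{1/\alpha_\ep+o(1)}$, and $G$ is regularly varying with
index $-\rho$. By the hypotheses,
\[
G_n(t_n)=\tfrac12L_{\Z_n}(w)w^{-\alpha_{\Z_n}}
\sim\tfrac12L_\Z(y)(by)^{-\alpha_\Z}.
\]
The equation $g(y)=1/t_n$ says that $y^{-\alpha_\ep}=2/(t_nL_\ep(y))$, so the
right side equals $G(t_n)$.

\smallskip
In both cases, taking $t_n=nC_x/r$ gives the stated size of $\tilde M_n$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Under the hypotheses of Theorem~\ref{thm:main}, the common factor multiplies
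the Bahadur--Rao estimate by $J_n$. Under (T), computing $J_n$ amounts to
evaluating the tail of $\Z_n$ at a quantile of $\ep$. The proof also explains
why a Gaussian approximation at the saddle point misses the constant. After
rescaling, the integrand converges to a multiple of $s^\rho e^{-s}$, which
contains no large parameter.

\emph{Extensions.} Condition (T) does not require the two tails to belong to
the same family. For instance, let $\ep\sim N(0,\sigma_\ep^2)$ and
$\Z_n=\Z\sim RV_\alpha$. Then $V(t)\sim\sigma_\ep\sqrt{2\log t}$, so (T) holds
with $\rho=0$, and $J_n\sim F_\Z(-b\sigma_\ep\sqrt{2\log n})$. The power of
$\log n$ is thus $-\alpha/2$, where Remark~2.1 of DVC has $-(\alpha+1)/2$.
Parts (i) and (ii) of Theorem~\ref{thm:main} also apply to their log-smooth
tails, since (A4) holds there, but we claim a closed form for $J_n$ only under
(T). We have not treated their separate theorems on factors bounded below and
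on Gibbs conditioning.

\appendix
\section{Appendix}\label{app:ex}

\subsection{An exactly solvable case}\label{app:exact}

Take $v=0$, $b^{(n)}=2^{-1/2}$ and $\Z_n=2^{-1/2}Z$, where $Z$ and $\ep$ are
standard normal. Let $U^{(n)}=U$ be standard exponential and $x>1$. Then $Q_n$
is uniform on $(0,1)$, so the number of defaults is uniform on
$\{0,\dots,n\}$. If $N$ is Poisson with mean $nx$, a sum of $j$ losses exceeds
$nx$ with probability $\PP(N<j)$. Hence
\[
\PP(L_n\ge nx)=\frac1{n+1}\sum_{j=1}^n\PP(N<j)
=\frac1{n+1}\sum_{j=1}^n j\,\PP(N=n-j).
\]
The ratio $\PP(N=n-j)/\PP(N=n)$ is at most $x^{-j}$ and converges to it. By
dominated convergence and Stirling's formula,
\[
\PP(L_n\ge nx)\sim\frac1{\sqrt{2\pi}}\,\frac{x}{(x-1)^2}\,
n^{-3/2}e^{-n(x-1-\log x)}.
\]
This agrees with \eqref{eq:intro}, since $\rho=1$, $\psi_\infty=1/(x-1)$ and
$C_x=(x-1)/x$. In the notation of Proposition~2.1 of DVC, this example has
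$K_2=1/2$, $\Delta_2=1+\log(C_x/2)$ and $\eta_2=1$. Their formulas therefore
give the last display with $1/e$ in place of $1/\sqrt{2\pi}$.

\subsection{The regularly varying case}\label{app:rv}

Let $\ep$ and $\Z$ be of type $RV$, with $L_\ep$ and $L_\Z$ smooth and
eventually constant. Put $b^{(n)}=b$ and $w_n=n^{1/\alpha_\ep}$. For $n\ge3$,
use an independent coin to set $\Z_n=\Z$ with probability $1-1/\log n$.
Otherwise draw $\Z_n$ from a smooth symmetric density supported on
$\{w_n/2\le|z|\le w_n\}$. Then $\Z_n\to\Z$ in probability,
$\Z_n\sim RV_{\alpha_\Z}$, and $L_{\Z_n}(w_n)/L_\Z(w_n)=1-1/\log n\to1$. So the
hypotheses of DVC on the factors hold. However, $nQ_n$ is bounded on the event
$\{\Z_n\le-w_n/2\}$, whose probability is at least $1/(2\log n)$. Thus
$J_n\ge c/\log n$ for some $c>0$, whereas their Proposition~2.1 would make
$J_n$ of order $n^{-\rho}$. Some condition such as \eqref{eq:window} is
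therefore needed.

Finally, take $\Z_n=\Z$ with $L_\Z$ eventually constant, $\alpha_\ep=1$, and
$L_\ep(y)=\exp\{(\log y)^{2/3}\}$ for large $y$. Then
$\log V(n)-\log n\sim(\log n)^{2/3}$, and hence
$\log\big(L_\ep(V(n))/L_\ep(n)\big)\sim\frac23(\log n)^{1/3}\to\infty$.
Replacing $V(n)$ by $n^{1/\alpha_\ep}$ would change the order of $G(n)$.

\begin{thebibliography}{99}

\bibitem[Bahadur and Rao(1960)]{BR}
R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean.
\emph{Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem[Bassamboo et~al.(2008)]{BJZ}
A.~Bassamboo, S.~Juneja and A.~Zeevi. Portfolio credit risk with extremal
dependence: asymptotic analysis and efficient simulation.
\emph{Oper. Res.}, 56:593--606, 2008.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}.
Cambridge University Press, 1987.

\bibitem[Breiman(1968)]{Breiman}
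L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.

\bibitem[Chaganty and Sethuraman(1993)]{CS}
N.~R. Chaganty and J.~Sethuraman. Strong large deviation and local limit
theorems. \emph{Ann. Probab.}, 21:1671--1690, 1993.

\bibitem[Collamore et~al.(2022)]{CSV}
J.~F. Collamore, H.~de~Silva and A.~N. Vidyashankar. Sharp probability tail
estimates for portfolio credit risk. \emph{Risks}, 10:239, 2022.

\bibitem[Dembo et~al.(2004)]{DDD}
A.~Dembo, J.-D. Deuschel and D.~Duffie. Large portfolio losses.
\emph{Finance Stoch.}, 8:3--16, 2004.

\bibitem[Deng et~al.(2025)]{DVC}
F.~Deng, A.~N. Vidyashankar and J.~F. Collamore. Sharp large deviations and
Gibbs conditioning for threshold models in portfolio credit risk.
arXiv:2509.19151, 2025.

\bibitem[Glasserman et~al.(2007)]{GKS}
P.~Glasserman, W.~Kang and P.~Shahabuddin. Large deviations in multifactor
portfolio credit risk. \emph{Math. Finance}, 17:345--379, 2007.

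\bibitem[Lucas et~al.(2003)]{LKSS}
A.~Lucas, P.~Klaassen, P.~Spreij and S.~Straetmans. Tail behaviour of credit
loss distributions for general latent factor models.
\emph{Appl. Math. Finance}, 10:337--357, 2003.

\bibitem[Pinasco et~al.(2020)]{PSZ}
D.~Pinasco, E.~Smucler and I.~Zalduendo. Orthant probabilities and the
attainment of maxima on a vertex of a simplex. arXiv:2004.04682, 2020.

\bibitem[Shepp(1964)]{Shepp}
L.~A. Shepp. A local limit theorem. \emph{Ann. Math. Statist.}, 35:419--423,
1964.

\bibitem[Vasicek(2002)]{Vasicek}
O.~Vasicek. Loan portfolio value. \emph{Risk}, 15(12):160--162, 2002.

\end{thebibliography}
\end{document}
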